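\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\bar\zeta}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\inp}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Byzantine-Robust Optimization\\ without Uniformly Bounded Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed optimization with $n$ workers, up to $B<n/2$ of which are Byzantine. Standard guarantees require a bound on the heterogeneity of the regular gradients at every point of the space, and simple $(L_0,L_1)$-smooth problems violate it. We prove that for convex losses, heterogeneity matters only at the points one is trying to find. Let $\zeta(\eps)^2$ be the largest eigenvalue of the covariance of the regular gradients, maximized over the $\eps$-stationary points of the objective. Our method, \algname{Byz-NUC}, finds an $\eps$-stationary point whenever $\eps\ge 13\sqrt{B/(n-2B)}\,\zeta(\eps)$. This threshold is optimal up to the factor $13$ for every $B<n/2$, even among problems with uniformly bounded heterogeneity. The method runs in polynomial time, uses $\widetilde O(\eps^{-4})$ stochastic gradients per worker, and needs neither strong convexity nor global smoothness. It keeps one model per worker and couples the models through a nuclear norm. We also show that robust gradient aggregation can fail completely in this setting, and that convexity cannot simply be dropped: for nonconvex $(L_0,L_1)$-smooth losses with $\zeta(\eps)=0$, the tolerable Byzantine fraction is exponentially small in $L_1$ times the distance to the solution.
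\end{abstract}

\section{Introduction}

A server that trains a model with untrusted workers cannot tell a lying worker from an honest one with unusual data. This creates a \emph{bias floor}. If a fraction $\delta$ of the workers is Byzantine and the $G$ regular losses $f_i$, with average $f$, satisfy
\begin{equation}\label{eq:uniform}
\frac1G\sum_{i}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta_{\rm unif}^2\qquad\text{for all }x\in\R^d,
\end{equation}
then the best achievable gradient norm is of order $\sqrt\delta\,\zeta_{\rm unif}$, for $\delta$ bounded away from $1/2$ \cite{karimireddy2022,allouah2023a}.

Bolatov, Horv\'ath, Tak\'a\v{c} and Gorbunov \cite{bolatov2026} recently brought this theory to $(L_0,L_1)$-smooth losses, whose curvature may grow with the gradient norm. Their method, \algname{Byz-NSGDM}, approaches a floor proportional to $\zeta_{\rm unif}$ at the rate $O(K^{-1/4})$, and they ask for a tighter characterization of this floor. Their setting shows how restrictive \eqref{eq:uniform} is. The condition makes every difference $f_i-f_j$ Lipschitz, so all the fast growth that $(L_0,L_1)$-smoothness was designed to allow must be identical across workers. For $f_i(x)=\|x-a_i\|^4$, we have $\zeta_{\rm unif}=\infty$ unless all the $a_i$ coincide.

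One would like the floor to depend only on how much the workers disagree near the solution. The obstacle is getting there. Far from the solution, the regular gradients can be huge and point in nearly opposite directions, and the attackers can hide among them.

\paragraph{Contributions.}
We prove that for convex losses the floor is a local quantity (Theorem~\ref{thm:main}). To find a point with $\|\nabla f(x)\|\le\eps$, it suffices that heterogeneity be small \emph{on the set of such points}. We measure it by the top eigenvalue of the gradient covariance, which can be smaller than the trace in \eqref{eq:uniform} by a factor $\min\{d,G-1\}$. The resulting threshold is optimal up to an absolute constant for every $\delta<1/2$. Convexity enters only through a weaker monotonicity condition. For $\delta\le1/8$, the floor need not be known in advance (Corollary~\ref{cor:adaptive}).

Two constructions delimit the result. On convex problems with zero local heterogeneity, \algname{Byz-NSGDM} with any symmetric aggregator can be held forever at a point with an arbitrarily large gradient (Proposition~\ref{prop:stall}). So a sharper analysis of that method could not give our theorem. Without the monotonicity condition, a single Byzantine worker can defeat every algorithm, even if $f$ is strongly convex and all regular losses share a minimizer (Theorem~\ref{thm:nonconvex}). This collapse is caused by $L_1>0$.

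\section{Assumptions and Problem Setup}

\paragraph{Problem.}
The workers $[n]$ split into a regular set $\cG$ of size $G$ and a Byzantine set $\cB$. The partition is fixed and unknown. The server knows an integer $1\le B<n/2$ with $|\cB|\le B$ and seeks an approximate stationary point of
\[
f(x):=\frac1G\sum_{i\in\cG}f_i(x),\qquad x\in\R^d .
\]
Byzantine workers see all messages, may collude, and may answer arbitrarily. Their answers need not be consistent with any loss function. We write
\[
\delta:=\frac Bn,\qquad \theta:=1-2\delta,\qquad \kappa_*:=\sqrt{\frac{\delta}{\theta}}=\sqrt{\frac{B}{n-2B}} .
\]

\paragraph{Assumptions.}
The first three assumptions correspond to those of \cite{bolatov2026}. Their constants are known to the algorithm.

\begin{assumption}[Lower boundedness]\label{as:lb}
For all $i\in\cG$, the starting point satisfies $f_i(x^0)-\inf f_i\le\Delta$.
\end{assumption}

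\begin{assumption}[$(L_0,L_1)$-smoothness]\label{as:smooth}
There are $L_0>0$ and $L_1\ge0$ such that each $f_i$, $i\in\cG$, is continuously differentiable and, for all $x,y$,
\[
\|\nabla f_i(x)-\nabla f_i(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|\Big)\|x-y\| .
\]
\end{assumption}

\begin{assumption}[Stochastic oracle]\label{as:noise}
At any $x$, worker $i\in\cG$ can draw fresh independent vectors $\nabla f_{\xi_i}(x)$ with mean $\nabla f_i(x)$ and $\EE\|\nabla f_{\xi_i}(x)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

We replace \eqref{eq:uniform} by a quantity that sees only the target set.

\begin{definition}[Local heterogeneity]\label{def:local}
For $\eps>0$, let $\cX_\eps:=\{z:\|\nabla f(z)\|\le\eps\}$ and
\[
\zeta(\eps)^2:=\sup_{z\in\cX_\eps}\lambda_{\max}(\Sigma(z)),\qquad
\Sigma(z):=\frac1G\sum_{i\in\cG}\big(\nabla f_i(z)-\nabla f(z)\big)\big(\nabla f_i(z)-\nabla f(z)\big)^\top .
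\]
\end{definition}

We always have $\zeta(\eps)\le\zeta_{\rm unif}$, and $\zeta(\eps)$ is finite whenever $\cX_\eps$ is bounded.

\begin{assumption}[Monotonicity about the target set]\label{as:mono}
For all $i\in\cG$, $z\in\cX_\eps$ and $x\in\R^d$,
\[
\inp{\nabla f_i(x)-\nabla f_i(z)}{x-z}\ge0 .
\]
\end{assumption}

Convex losses satisfy Assumption~\ref{as:mono} for every $\eps$. The assumption also admits nonconvex losses, since it never compares two points outside $\cX_\eps$.

\section{Related Work}

\paragraph{Byzantine-robust distributed optimization.}
Under \eqref{eq:uniform}, the order of the floor was determined in \cite{karimireddy2022,allouah2023a}, and the complexity of aggregation-based methods in \cite{shi2025}. Allouah et al.\ \cite{allouah2023b} study the relaxation that adds a multiple of $\|\nabla f(x)\|^2$ to the right side of \eqref{eq:uniform}; see \cite{ruan2026} for recent tight bounds and \cite{toso2026} for a derivation from a regression model. This is still a condition at every $x$. It follows from a bound at the optimum when the losses are convex and globally smooth and $f$ satisfies a global Polyak--\L{}ojasiewicz inequality \cite{allouah2023b}. We assume neither global property.

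The closest distributed method is \algname{RSA} \cite{li2019}, from which we take the idea of per-worker models tied by an exact penalty. Its analysis assumes strongly convex, globally smooth local losses, and its error scales with the largest regular gradient at the optimum. Redundancy conditions \cite{liu2021} also concern only solution sets, but the general algorithm for them enumerates subsets of workers.

\paragraph{Outlier-robust estimation.}
Charikar, Steinhardt and Valiant \cite{charikar2017} give each convex loss its own parameter, penalize the trace of an ellipsoid containing these parameters, and downweight outliers. Our method has the same architecture. Their spectral bound on the gradients is a maximum over the whole parameter domain, as is the covariance bound of \algname{Sever} \cite{diakonikolas2019}. Our downweighting step is a version of the spectral filter \cite{diakonikolas2017}. For mean estimation, Zhu, Jiao and Steinhardt \cite{zhu2022} showed that filtering has error $O(\sqrt\delta/\theta)$, and Chen, Sridharan and Steurer \cite{chen2024} attained the optimal $O(\sqrt{\delta/\theta})$ by sum-of-squares. We obtain the optimal order for general losses by taking small filtering steps. To our knowledge, no earlier polynomial-time method attains the optimal floor for general convex losses from a heterogeneity bound on the target set alone.

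\paragraph{$(L_0,L_1)$-smoothness in optimization.}
The condition is due to Zhang et al.\ \cite{zhang2020}, who used it to explain the benefit of clipping. We use the first-order form of \cite{chen2023}. Its study under Byzantine attacks began with \cite{bolatov2026}. That theorem covers arbitrary nonconvex losses satisfying \eqref{eq:uniform}, so ours does not contain it.

\section{New Method: \algname{Byz-NUC}}

In \algname{Byz-NUC} (Byzantine-robust NUclear-norm Consensus), the server keeps a model $x_i$, a weight $w_i\in[0,1]$ and a budget $E_i$ for each worker. Worker $i$ is \emph{active} if $w_i>0$, and weighted sums run over active workers. Let $W:=\sum_iw_i$. The models are coupled by the penalty
\begin{equation}\label{eq:H}
H_w(x):=\lambda\sqrt W\,\big\|\big[\sqrt{w_i}\,(x_i-m)\big]_i\big\|_*,\qquad m:=\frac1W\sum_iw_ix_i ,
\end{equation}
where $[\,\cdot\,]_i$ is the matrix with the indicated columns and $\|\cdot\|_*$ is the sum of the singular values. The method takes clipped proximal gradient steps on $\sum_iw_if_i(x_i)+H_w(x)$, treating every message as a gradient.

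For a target accuracy $\eps$, the parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
\bz:=\frac{\eps}{13\kappa_*},\qquad
\lambda:=\frac{5\bz}{\sqrt\theta},\qquad
\tau:=\frac{\sqrt\delta\,\bz}{4},\qquad
\omega:=\frac\theta{12},\qquad
\Gamma:=2\lambda\sqrt{\frac n\omega},\\
L:=L_0+2L_1\Gamma,\qquad
\gamma:=\frac1{4L},\qquad
K:=\Big\lfloor\frac{\Delta}{\gamma\tau^2}\Big\rfloor+1 .
\end{gathered}
\end{equation}
The proximal step is singular value thresholding \cite{cai2010}. Given vectors $y_i$, it computes
\begin{equation}\label{eq:prox}
\begin{gathered}
c:=\frac1W\sum_iw_iy_i,\qquad Y:=\frac1W\sum_iw_i(y_i-c)(y_i-c)^\top,\\
A:=\big(\lambda^{-1}Y^{1/2}-\gamma I\big)_+,\qquad q_i:=(A+\gamma I)^{-1}(c-y_i),
\end{gathered}
\end{equation}
where $(\cdot)_+$ replaces negative eigenvalues by zero. One thin SVD of a $d\times n$ matrix suffices for this. We write $\|u\|_A^2:=\inp{u}{Au}$.

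\begin{algorithm}[H]
\caption{\algname{Byz-NUC}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE starting point $x^0$, accuracy $\eps$, failure probability $\alpha$, parameters \eqref{eq:params}
\STATE $x_i\gets x^0$, \ $w_i\gets1$, \ $E_i\gets\Delta$ for all $i\in[n]$
\LOOP
\STATE Each active worker receives $x_i$ and sends $v_i$ (for $i\in\cG$, the estimate of $\nabla f_i(x_i)$ in Lemma~\ref{lem:batch})
\STATE $g_i\gets v_i\min\{1,\Gamma/\|v_i\|\}$
\REPEAT
\STATE Compute $c,A,(q_i)$ from \eqref{eq:prox} with $y_i=x_i-\gamma g_i$
\STATE $r_i\gets g_i-q_i$, \quad $x_i^+\gets x_i-\gamma r_i$, \quad $E_i^+\gets E_i-\gamma\inp{g_i}{r_i}+\frac\gamma2\|r_i\|^2+\gamma\tau^2$
\IF{$E_i^+<0$ for some active $i$}
\STATE \emph{Expel:} $w_i\gets0$ for every such $i$
\ELSIF{$\sum_iw_i\|r_i\|^2>4n\tau^2$}
\STATE \emph{Move:} $x_i\gets x_i^+$, \ $E_i\gets E_i^+$ for all active $i$
\ELSIF{$A=0$}
\RETURN $\hat x=c$
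\ELSE
\STATE \emph{Filter:} simultaneously set $w_i\gets w_i-\omega\,w_i\|q_i\|_A^2\big/\sum_jw_j\|q_j\|_A^2$
\STATE Round every weight below $\omega$ down to $0$
\ENDIF
\UNTIL{a move is made}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

An iteration of the outer loop is a \emph{round}, and an iteration of the inner loop is a \emph{pass}. Passes need no communication. A pass is \emph{quiet} if it neither expels nor moves. Active weights always lie in $[\omega,1]$. If all weights become zero, the method stops and reports failure.

The budgets make the method terminate. A regular worker cannot keep reporting descent, because its loss is bounded below, so a worker that does so is expelled. In a quiet pass, each reported gradient is nearly balanced by the pull $q_i$ of the penalty. Either the models then coincide and the method stops, or they are being held apart. In the second case, we will show that the Byzantine workers account for a large part of the scores $\|q_i\|_A^2$, even if the models are far from $\cX_\eps$.

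\section{Convergence Analysis}

The proofs of the results in this section are in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\begin{theorem}[The bias floor is local]\label{thm:main}
Let $1\le B<n/2$, $\eps>0$ and $\alpha\in(0,1)$. Suppose that Assumptions~\ref{as:lb}--\ref{as:mono} hold and
\begin{equation}\label{eq:condition}
\eps\;\ge\;13\sqrt{\frac{B}{n-2B}}\;\zeta(\eps).
\end{equation}
Then, against every Byzantine strategy, Algorithm~\ref{alg} returns with probability at least $1-\alpha$ a point $\hat x$ with $\|\nabla f(\hat x)\|\le\eps$. The number of rounds is at most
\[
K=O\left(1+\frac{L_0\Delta}{\theta\eps^2}+\frac{L_1\Delta}{\eps}\sqrt{\frac{n}{\delta\theta^3}}\right).
\]
In each round, a regular worker computes $O\big((1+\frac{\sigma^2}{\theta\eps^2})\log\frac{nK}\alpha\big)$ stochastic gradients. The server makes $O(K+n/\theta)$ passes in total.
\end{theorem}

\begin{remark}[Rate]
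The leading term in the number of stochastic gradients per worker is $\widetilde O(L_0\Delta\sigma^2\theta^{-2}\eps^{-4})$. Up to a logarithm, this is the dependence on $\eps$ obtained in \cite{bolatov2026} under \eqref{eq:uniform}. Our guarantee concerns the returned point, whereas theirs concerns the best iterate. We claim optimality for the threshold \eqref{eq:condition}, and make no such claim for the rate.
\end{remark}

For $\delta\le1/8$, the method can find the floor by itself.

\begin{corollary}[Unknown floor]\label{cor:adaptive}
Let Assumptions~\ref{as:lb}--\ref{as:noise} hold with convex regular losses, and let $\delta\le1/8$ and $\eps_0>0$. For $j=0,1,\dots$, run Algorithm~\ref{alg} with accuracy $2^j\eps_0$ and failure probability $2^{-j-1}\alpha$, abandoning a run as soon as $W<n-3B$. Output the first point returned. With probability at least $1-\alpha$, for every $\eps\ge\eps_0$ with $\eps\ge26\kappa_*\zeta(\eps)$, the procedure stops at some $j\le\log_2(\eps/\eps_0)$ and its output lies in $\cX_\eps$.
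\end{corollary}

If the average is strongly convex, heterogeneity at a single point suffices.

\begin{corollary}[Heterogeneity at the optimum]\label{cor:sc}
Let Assumptions~\ref{as:lb}--\ref{as:noise} hold with convex regular losses, and let $f$ be $\mu$-strongly convex with minimizer $x^*$. Put $\zeta_*^2:=\lambda_{\max}(\Sigma(x^*))$ and $L_*:=L_0+L_1\max_{i\in\cG}\|\nabla f_i(x^*)\|$. If $\kappa_*^2\le\mu/(1352L_*)$, then the conclusion of Theorem~\ref{thm:main} holds for every $\eps>0$ with $26\kappa_*\zeta_*\le\eps\le\mu/(2L_1)$.
\end{corollary}

In particular, if these losses share a minimizer, then any accuracy is attainable against a Byzantine fraction of order $\mu/L_0$. This fraction does not depend on $L_1$ or on the starting point.

\begin{remark}[Corrupted data sets]
If each $f_i$ is the loss of one data point, a single machine can simulate the protocol. Theorem~\ref{thm:main} then gives outlier-robust convex empirical risk minimization with dimension-free error. The covariance bound that \cite{charikar2017,diakonikolas2019} impose on the whole domain is needed only on $\cX_\eps$.
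\end{remark}

\paragraph{Proof roadmap.}
\begin{enumerate}
\item \textbf{Termination (Lemmas~\ref{lem:prox}--\ref{lem:regular}).} Every move decreases $\sum_iw_iE_i+H_w(x)$, whatever the workers send. Clipping ensures that regular workers stay within their budgets.
\item \textbf{Localization (Lemmas~\ref{lem:anchor} and~\ref{lem:local}).} This is the main step. In a quiet pass, we compare all regular models with a single point $z\in\cX_\eps$, chosen so that $\nabla f(z)$ points toward their weighted mean. Monotonicity transfers the covariance bound at $z$ to the regular pulls $q_i$, in exactly the directions in which the models disagree. The distance to $z$ appears with a favorable sign, so it need not be small.
\item \textbf{Filtering (Lemma~\ref{lem:weights}).} If $U$ and $V$ are the regular and Byzantine weights, then filtering can decrease $U^2-V^2$ only slightly. This gives the optimal dependence on $n-2B$.
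\end{enumerate}

\section{Hard Instances}

All instances below have exact gradients, and the proofs are in Appendix~\ref{app:hard}. The first is the standard indistinguishability bound \cite{karimireddy2022,allouah2023a}, restated in our notation. It shows that \eqref{eq:condition} is tight up to the factor $13$.

\begin{proposition}[The threshold is optimal]\label{prop:floor}
Let $1\le B<n/2$ and $\zeta>0$. For every algorithm, there is an instance with convex quadratic losses and $\Sigma(x)\equiv\zeta^2$ on $\R$ on which $|f'(\hat x)|\ge\kappa_*\zeta$ with probability at least $1/2$.
\end{proposition}

Recall that \algname{Byz-NSGDM} aggregates the workers' momenta, all computed along one sequence of iterates, and steps along the normalized aggregate. Call an aggregator \emph{symmetric} if it is invariant under permutations of its inputs and commutes with orthogonal maps. The geometric median is an example.

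\begin{proposition}[Aggregation can stall]\label{prop:stall}
Let $n=kB$ with an integer $k\ge3$, and let $\mu,L_1,\eps>0$. For every large enough $R$, there are $\mu$-strongly convex, $(2\mu,L_1)$-smooth regular losses with $\zeta(\eps)=0$, a point $x^0$ with $\|\nabla f(x^0)\|=2\mu R$, and an attack with the following property. With zero initial momenta and any symmetric aggregator, every aggregate of \algname{Byz-NSGDM} is zero, so the method has no direction in which to leave $x^0$.
\end{proposition}

Theorem~\ref{thm:main} applies to these instances. The next result shows that it fails without Assumption~\ref{as:mono}, even if the average $f$ is strongly convex.

\begin{theorem}[Collapse without monotonicity]\label{thm:nonconvex}
Let $1\le B<n/2$, $\mu,L_1,R>0$ and $\delta\ge2e^{-L_1R/4}$. For every algorithm, there are $(2\mu,L_1)$-smooth regular losses on $\R$ and an attack such that:
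\begin{enumerate}
\item $f$ is $\mu$-strongly convex, and all regular losses share a global minimizer at distance $R$ from $x^0$;
\item $\zeta(\eps)=0$ for every $\eps\le\mu R/4$;
\item $|f'(\hat x)|\ge\mu R$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}[The exponential order is exact]
For $\delta\le1/4$, there are aggregators whose output $v$ satisfies $\|v-\nabla f\|^2\le\frac{C\delta}G\sum_{i\in\cG}\|\nabla f_i-\nabla f\|^2$ with an absolute constant $C$ \cite{allouah2023a}. Under item 1, Lemma~\ref{lem:smooth} gives $\|\nabla f_i(x)\|\le2\mu e^{L_1R}\|x-x^*\|$ whenever $\|x-x^*\|\le R$. If also $16C\delta\le e^{-2L_1R}$, then on this ball $\inp{v}{x-x^*}\ge\frac\mu2\|x-x^*\|^2$ and $\|v\|\le3\mu e^{L_1R}\|x-x^*\|$. Hence robust gradient descent with a small stepsize converges to $x^*$. The tolerable fraction for this class is therefore $e^{-\Theta(L_1R)}$ for large $L_1R$, while for $L_1=0$ it is a constant.
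\end{remark}

\section{Conclusion}

For convex losses, the Byzantine bias floor is determined up to a constant factor by the gradient covariance on the target set, and it can be reached in polynomial time with any honest majority. For general nonconvex $(L_0,L_1)$-smooth losses, no such guarantee exists. It remains open to find the exact constant in \eqref{eq:condition} and the optimal number of rounds under this local condition. In particular, we do not know whether the factor $\sqrt{n/\delta}$ in the $L_1$ term is needed.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[\cite{chen2023}; see Lemma 1 of \cite{bolatov2026}]\label{lem:smooth}
Under Assumption~\ref{as:smooth}, let $i\in\cG$, $x,y\in\R^d$ and $\ell:=(L_0+L_1\|\nabla f_i(x)\|)e^{L_1\|y-x\|}$. Then
\[
\|\nabla f_i(y)-\nabla f_i(x)\|\le\ell\|y-x\|,\qquad
f_i(y)\le f_i(x)+\inp{\nabla f_i(x)}{y-x}+\tfrac\ell2\|y-x\|^2 .
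\]
\end{lemma}

\begin{lemma}[Median of means \cite{nemirovski1983}]\label{lem:batch}
Under Assumption~\ref{as:noise}, let worker $i\in\cG$ form $k=\lceil8\ln(nK/\alpha)\rceil$ independent averages, each of $\lfloor36\sigma^2/\tau^2\rfloor+1$ stochastic gradients at $x_i$. Let $v_i$ be the first average that is within $2\tau/3$ of more than half of the averages, or $0$ if there is none. Then $\|v_i-\nabla f_i(x_i)\|\le\tau$ with probability at least $1-\alpha/(nK)$.
\end{lemma}

\begin{proof}
Call an average good if it is within $\tau/3$ of $\nabla f_i(x_i)$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-k/8}$. In that case every good average qualifies, and every qualifying average is within $2\tau/3$ of a good one.
\end{proof}

We call a run \emph{accurate} if all regular messages satisfy $\|v_i-\nabla f_i(x_i)\|\le\tau$. The next two lemmas hold for arbitrary messages.

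\begin{lemma}[The proximal step]\label{lem:prox}
In every pass,
\begin{gather}
\sum_iw_iq_i=0,\qquad\sum_iw_iq_iq_i^\top\preceq W\lambda^2I,\qquad x_i^+=c-Aq_i,\label{eq:kkt}\\
\sum_iw_i\|q_i\|_A^2=W\lambda^2\tr A,\label{eq:score}\\
H_w(x^+)-H_w(x)\le\gamma\sum_iw_i\inp{q_i}{r_i},\label{eq:Hstep}
\end{gather}
and $\|q_i\|\le\Gamma/2$ for each active $i$. Moreover, decreasing the weights does not increase $H_w(x)$.
\end{lemma}

\begin{proof}
The first identity in \eqref{eq:kkt} follows from the definition of $c$. The last follows from $x_i^+=y_i+\gamma q_i$ and $y_i=c-(A+\gamma I)q_i$.

Let $Q:=[\sqrt{w_i}\,q_i]_i$, so that $QQ^\top=W(A+\gamma I)^{-1}Y(A+\gamma I)^{-1}$. On an eigenvector of $Y^{1/2}$ with eigenvalue $s$, the matrix $A$ acts as $(s/\lambda-\gamma)_+$, and $QQ^\top$ acts as $Ws^2/\max\{s/\lambda,\gamma\}^2$. Therefore
\[
QQ^\top\preceq W\lambda^2I,\qquad AQQ^\top=W\lambda^2A .
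\]
This completes \eqref{eq:kkt}, and taking the trace gives \eqref{eq:score}. It also gives $\omega\|q_i\|^2\le w_i\|q_i\|^2\le n\lambda^2$, that is, $\|q_i\|\le\Gamma/2$.

Let $P$ be the matrix in \eqref{eq:H}. Since $\sum_iw_iq_i=0$, duality of the operator and nuclear norms gives
\[
-\sum_iw_i\inp{q_i}{x_i}=-\tr(Q^\top P)\le\lambda\sqrt W\|P\|_*=H_w(x).
\]
For $x^+$, the corresponding matrix is $-AQ$, and $(AQ)(AQ)^\top=W\lambda^2A^2$. Hence
\[
H_w(x^+)=W\lambda^2\tr A=-\sum_iw_i\inp{q_i}{x_i^+}.
\]
Subtracting and using $x_i-x_i^+=\gamma r_i$ proves \eqref{eq:Hstep}.

Finally, let $w'\le w$, and let $m'$ be the $w'$-weighted mean of the models. Then
\[
\sum_iw_i'(x_i-m')(x_i-m')^\top\preceq\sum_iw_i'(x_i-m)(x_i-m)^\top\preceq PP^\top .
\]
Since $\|P\|_*=\tr\big((PP^\top)^{1/2}\big)$ is monotone in $PP^\top$, and $W$ also decreases, $H_{w'}(x)\le H_w(x)$.
\end{proof}

\begin{lemma}[Termination]\label{lem:termination}
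Algorithm~\ref{alg} stops after at most $K$ rounds and $K+n+n/\omega$ passes. At most $n/\omega$ of the passes filter.
\end{lemma}

\begin{proof}
Let $\Psi:=\sum_iw_iE_i+H_w(x)$. Initially $\Psi=n\Delta$. A move is made only if all new budgets are nonnegative, so $\Psi\ge0$ throughout. By Lemma~\ref{lem:prox}, expelling and filtering do not increase $\Psi$. By \eqref{eq:Hstep}, a move changes $\Psi$ by at most
\[
\sum_iw_i\Big(-\gamma\inp{g_i-q_i}{r_i}+\frac\gamma2\|r_i\|^2+\gamma\tau^2\Big)
=-\frac\gamma2\sum_iw_i\|r_i\|^2+\gamma W\tau^2\le-\gamma n\tau^2 .
\]
Thus there are at most $K-1$ moves. Each expulsion deactivates a worker, and each filtering pass removes total weight at least $\omega$.
\end{proof}

\begin{lemma}[Regular workers]\label{lem:regular}
Under Assumptions~\ref{as:lb} and~\ref{as:smooth}, an accurate run never expels a regular worker. In each of its quiet passes,
\begin{equation}\label{eq:residual}
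\sum_{i\in\cG}w_i\|\nabla f_i(x_i^+)-q_i\|^2\le B\bz^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a pass and an active $i\in\cG$. Let $t:=(\|v_i\|-\Gamma)_+$. If $t>0$, then $\|g_i\|=\Gamma$ and $v_i-g_i=tg_i/\Gamma$. Since $\|q_i\|\le\Gamma/2$ and $\tau\le\Gamma$, in all cases
\[
\inp{v_i-g_i}{r_i}\ge\tfrac12t\Gamma,\qquad\|r_i\|\le\tfrac32\Gamma,\qquad L_0+L_1\|\nabla f_i(x_i)\|\le L+L_1t .
\]
Also $\gamma L_1\Gamma\le1/8$, so $e^{L_1\gamma\|r_i\|}\le2$. Lemma~\ref{lem:smooth} gives
\begin{align*}
f_i(x_i^+)-f_i(x_i)
&\le-\gamma\inp{v_i}{r_i}+\gamma\tau\|r_i\|+(L+L_1t)\gamma^2\|r_i\|^2\\
&\le-\gamma\inp{g_i}{r_i}-\tfrac12\gamma t\Gamma+\Big(\gamma\tau^2+\tfrac\gamma4\|r_i\|^2\Big)+\tfrac\gamma4\|r_i\|^2+\tfrac9{32}\gamma t\Gamma\\
&\le E_i^+-E_i .
\end{align*}
Initially $E_i\ge f_i(x_i)-\inf f_i$. By induction, $E_i^+\ge f_i(x_i^+)-\inf f_i\ge0$ in every pass, so $i$ is never expelled.

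In a quiet pass $t=0$, since otherwise $w_i\|r_i\|^2\ge\omega\Gamma^2/4=n\lambda^2>4n\tau^2$. Hence $g_i=v_i$, and Lemma~\ref{lem:smooth} gives
\[
\|\nabla f_i(x_i^+)-q_i\|\le2L\gamma\|r_i\|+\tau+\|r_i\|=\tfrac32\|r_i\|+\tau .
\]
By Minkowski's inequality, the left side of \eqref{eq:residual} is at most $(3\sqrt n\,\tau+\sqrt n\,\tau)^2=16n\tau^2=B\bz^2$.
\end{proof}

The comparison point comes from the penalization used in Ekeland's principle \cite{ekeland1974}. The algorithm never computes it.

\begin{lemma}[Comparison point]\label{lem:anchor}
If $f$ is differentiable and bounded below, then for every $p\in\R^d$ there is $z\in\cX_\eps$ with $\inp{\nabla f(z)}{p-z}=\eps\|p-z\|$.
\end{lemma}

\begin{proof}
Let $z$ minimize the coercive function $f(\cdot)+\eps\|\cdot-p\|$. If $z\ne p$, then $\nabla f(z)=\eps(p-z)/\|p-z\|$. If $z=p$, then $\|\nabla f(z)\|\le\eps$ and the identity is trivial.
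\end{proof}

From now on, write
\[
U:=\sum_{i\in\cG}w_i,\qquad V:=\sum_{i\in\cB}w_i,\qquad
S_\cG:=\sum_{i\in\cG}w_i\|q_i\|_A^2,\qquad S_\cB:=\sum_{i\in\cB}w_i\|q_i\|_A^2 .
\]

\begin{lemma}[Localization]\label{lem:local}
Let Assumptions~\ref{as:lb}, \ref{as:smooth} and~\ref{as:mono} hold, and let $\zeta(\eps)\le\bz$. Let $w\in[0,1]^n$, $c$, $A\succeq0$, $(q_i)$ and $(x_i^+)$ satisfy \eqref{eq:kkt} and \eqref{eq:residual}. Suppose that $U>0$ and
\begin{equation}\label{eq:beta}
\beta:=\lambda\sqrt{\frac VU}+\bz\sqrt{\frac{G-U}U}+\bz\sqrt{\frac BU}<\eps .
\end{equation}
Then
\begin{equation}\label{eq:imbalance}
US_\cG-VS_\cB\le3n\bz^2\,U\tr A .
\end{equation}
Moreover, if $A=0$, then $c\in\cX_\eps$.
\end{lemma}

\begin{proof}
For vectors $(u_i)$, write $\bar u:=U^{-1}\sum_{i\in\cG}w_iu_i$. Let $p:=c-A\bar q$ be the weighted mean of the regular $x_i^+$, and take $z$ from Lemma~\ref{lem:anchor}. Put
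\[
h_i:=\nabla f_i(z)-\nabla f(z),\qquad e_i:=\nabla f_i(x_i^+)-q_i,\qquad T:=\sum_{i\in\cG}w_i\|q_i-\bar q\|_A^2 .
\]
We have $\sum_{i\in\cG}h_i=0$ and, since $z\in\cX_\eps$, also $\sum_{i\in\cG}h_ih_i^\top\preceq G\bz^2I$. This is the only use of a heterogeneity bound.

\medskip\noindent\textbf{Step 1: $\|\bar q+\bar e-\bar h\|\le\beta$.}
Fix a unit vector $u$. By \eqref{eq:kkt}, $\sum_{i\in\cB}w_iq_i=-U\bar q$. If $V=0$, then $\bar q=0$. Otherwise, Cauchy--Schwarz on each of the two groups gives
\[
W\lambda^2\ge\sum_iw_i\inp{q_i}{u}^2\ge\Big(U+\frac{U^2}V\Big)\inp{\bar q}{u}^2=\frac{UW}V\inp{\bar q}{u}^2 .
\]
Thus $\|\bar q\|\le\lambda\sqrt{V/U}$. Next, $w_i^2\le w_i$ implies $\sum_{i\in\cG}(w_i-U/G)^2\le U(G-U)/G$, where the sum includes inactive workers. Hence
\[
U\inp{\bar h}{u}=\sum_{i\in\cG}\Big(w_i-\frac UG\Big)\inp{h_i}{u}\le\bz\sqrt{U(G-U)} .
\]
Finally, \eqref{eq:residual} gives $\|\bar e\|\le\bz\sqrt{B/U}$. The three bounds add up to $\beta$.

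\medskip\noindent\textbf{Step 2: monotonicity.}
We have $x_i^+-z=(p-z)-A(q_i-\bar q)$ and $\sum_{i\in\cG}w_i(q_i-\bar q)=0$. Assumption~\ref{as:mono} therefore gives
\begin{align*}
0&\le\sum_{i\in\cG}w_i\inp{q_i+e_i-h_i-\nabla f(z)}{(p-z)-A(q_i-\bar q)}\\
&=U\inp{\bar q+\bar e-\bar h-\nabla f(z)}{p-z}-T+\sum_{i\in\cG}w_i\inp{h_i-e_i}{A(q_i-\bar q)} .
\end{align*}
By Step 1 and the choice of $z$, the first term is at most $-U(\eps-\beta)\|p-z\|$. For the last term, note that
\[
\sum_{i\in\cG}w_i\|h_i\|_A^2\le G\bz^2\tr A,\qquad\sum_{i\in\cG}w_i\|e_i\|_A^2\le B\bz^2\tr A,\qquad(\sqrt G+\sqrt B)^2\le3n .
\]
Cauchy--Schwarz now yields
\begin{equation}\label{eq:key}
U(\eps-\beta)\|p-z\|+T\le\sqrt{T}\,\sqrt{3n\bz^2\tr A}.
\end{equation}

\medskip\noindent\textbf{Step 3: conclusion.}
If $A=0$, then \eqref{eq:key} forces $c=p=z\in\cX_\eps$. In general, it gives $T\le3n\bz^2\tr A$. We also have $S_\cG=T+U\|\bar q\|_A^2$ and
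\[
U^2\|\bar q\|_A^2=\Big\|\sum_{i\in\cB}w_iq_i\Big\|_A^2\le VS_\cB .
\]
Hence $US_\cG-VS_\cB\le UT$, which proves \eqref{eq:imbalance}.
\end{proof}

\begin{lemma}[The weights]\label{lem:weights}
Under the hypotheses of Theorem~\ref{thm:main}, an accurate run satisfies, initially and after every pass,
\begin{equation}\label{eq:invariant}
U^2-V^2\ge\tfrac12\theta n^2,\qquad G-U\le2B .
\end{equation}
Moreover, \eqref{eq:invariant} implies \eqref{eq:beta}.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:invariant} holds. Then $V\le\min\{U,B\}$ and $U\ge n\sqrt{\theta/2}\ge\theta n/\sqrt2$. Also $n\le G+B\le U+3B$, so $nV\le UV+3BV\le4BU$, that is, $V/U\le4\delta$. Therefore
\[
\beta\le\big(10+2^{3/4}+2^{1/4}\big)\kappa_*\bz<13\kappa_*\bz=\eps .
\]

We prove \eqref{eq:invariant} by induction over the passes. Initially $U=G$ and $U^2-V^2=n(G-|\cB|)\ge\theta n^2$. Moves do not change the weights. By Lemma~\ref{lem:regular}, expulsions only decrease $V$.

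Consider a filtering pass that starts with \eqref{eq:invariant} in force. Let $a$ and $b$ be the regular and Byzantine weight that it subtracts, before rounding. Then $a+b=\omega$, and no weight becomes negative. By \eqref{eq:score},
\[
a=\frac{\omega S_\cG}{W\lambda^2\tr A},\qquad b=\frac{\omega S_\cB}{W\lambda^2\tr A}.
\]
Condition \eqref{eq:condition} says that $\zeta(\eps)\le\bz$. By Lemmas~\ref{lem:prox} and~\ref{lem:regular}, we may apply Lemma~\ref{lem:local}, and we obtain
\begin{equation}\label{eq:ab}
Ua-Vb\le\frac{3\omega n\bz^2}{\lambda^2}=\frac3{25}\,\omega\theta n .
\end{equation}
By the induction hypothesis, \eqref{eq:ab} holds for the current filtering pass and for all earlier ones. We sum over these passes.

\medskip\noindent\textbf{The second invariant.}
Since $V\le U$ and $U\ge\theta n/\sqrt2$, inequality \eqref{eq:ab} gives $a-b\le\frac{3\sqrt2}{25}\omega<\frac\omega5$. Thus $a\le\frac32b$, and the total regular weight subtracted is at most $\frac32B$. A regular weight is rounded to zero only after more than $1-\omega$ has been subtracted from it. Therefore
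\[
G-U\le\frac{3B}{2(1-\omega)}\le\frac{18}{11}B .
\]

\noindent\textbf{The first invariant.}
One subtraction changes $U^2-V^2$ by
\[
-2(Ua-Vb)+a^2-b^2\ge-\frac6{25}\,\omega\theta n-\omega^2 ,
\]
and there are at most $n/\omega$ subtractions. Rounding a regular weight decreases $U^2$ by at most $2n\omega$, and this happens at most $n$ times. Rounding a Byzantine weight does not decrease $U^2-V^2$. The total decrease is thus at most
\[
\frac6{25}\,\theta n^2+\omega n+2\omega n^2\le\Big(\frac6{25}+\frac14\Big)\theta n^2<\frac12\theta n^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:termination}, there are at most $K$ rounds. Apply Lemma~\ref{lem:batch} to each regular message, conditionally on the past. A union bound shows that the run is accurate with probability at least $1-\alpha$.

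In an accurate run, Lemma~\ref{lem:weights} keeps $U>0$, so the method does not report failure. It therefore stops in a quiet pass with $A=0$. In that pass, \eqref{eq:kkt}, \eqref{eq:residual} and \eqref{eq:beta} hold by Lemmas~\ref{lem:prox}, \ref{lem:regular} and~\ref{lem:weights}. Lemma~\ref{lem:local} gives $\hat x=c\in\cX_\eps$.

The complexity bounds follow from Lemmas~\ref{lem:batch} and~\ref{lem:termination}, since \eqref{eq:params} gives $\tau=\eps\sqrt\theta/52$ and $\Gamma\le3\eps\sqrt{n/(\delta\theta)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
With probability at least $1-\alpha$, all runs are accurate. Fix $\eps$ as in the statement, and choose $j$ such that $\eps_j:=2^j\eps_0\in(\eps/2,\eps]$. Then $13\kappa_*\zeta(\eps_j)\le13\kappa_*\zeta(\eps)\le\eps_j$. If run $j$ is reached, Lemma~\ref{lem:weights} keeps $W\ge G-2B\ge n-3B$. So this run is not abandoned, and it returns a point of $\cX_{\eps_j}\subseteq\cX_\eps$.

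Suppose instead that an earlier run returns a point. In its last pass $W\ge n-3B$, so $G-U\le3B$, $V\le B$ and $U\ge n-4B\ge n/2$. Its values of $\lambda$ and $\bz$ are smaller than those of run $j$. Hence \eqref{eq:kkt} and \eqref{eq:residual} also hold with the values of run $j$. For those values,
\[
\beta\le\big(5\sqrt2+\sqrt6+\sqrt2\big)\kappa_*\bz<\eps_j .
\]
Lemma~\ref{lem:local} at accuracy $\eps_j$ places the returned point in $\cX_{\eps_j}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
By strong convexity, $\cX_\eps$ lies in the closed ball of radius $\eps/\mu\le1/(2L_1)$ around $x^*$. On this ball, Lemma~\ref{lem:smooth} gives $L_0+L_1\|\nabla f_i\|\le(1+e^{1/2}/2)L_*<2L_*$. By Assumption~\ref{as:smooth} and continuity, $\nabla f_i$ is $2L_*$-Lipschitz on a slightly larger ball.

For $z\in\cX_\eps$, put $d_i:=\nabla f_i(z)-\nabla f_i(x^*)$. If $f_i$ is $C^2$, then $d_i=M(z-x^*)$ for an averaged Hessian with $0\preceq M\preceq2L_*I$. Hence $\|d_i\|^2\le2L_*\inp{d_i}{z-x^*}$. Mollification extends this inequality to general $f_i$. Averaging over $\cG$ gives
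\[
\frac1G\sum_{i\in\cG}\|d_i\|^2\le2L_*\inp{\nabla f(z)}{z-x^*}\le\frac{2L_*\eps^2}\mu .
\]
The triangle inequality for standard deviations, applied in each direction, gives $\zeta(\eps)\le\zeta_*+\eps\sqrt{2L_*/\mu}$. After multiplication by $13\kappa_*$, each of the two terms is at most $\eps/2$. Thus \eqref{eq:condition} holds.
\end{proof}

\section{Proofs for the Hard Instances}\label{app:hard}

\paragraph{Two indistinguishable instances.}
Give $n-2B$ workers a loss $F_0$, give $B$ workers a loss $F_+$, and give the other $B$ workers a loss $F_-$. Let all of them follow the protocol. In instance $+$, the holders of $F_-$ are the Byzantine workers. In instance $-$, the holders of $F_+$ are. Any algorithm has the same output distribution in both instances. On $\R$, one of the events $\{\hat x\le0\}$ and $\{\hat x\ge0\}$ has probability at least $1/2$. Our constructions are symmetric under reflection, so we may assume it is the first and examine instance $+$.

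\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $\rho:=B/(n-B)$ and $a:=\zeta/\sqrt{\rho(1-\rho)}$. Take $F_0(x)=x^2/2$ and $F_\pm(x)=(x\mp a)^2/2$. In instance $+$, we have $\Sigma\equiv\zeta^2$ and $f'(x)=x-\rho a$. For $x\le0$, this gives $|f'(x)|\ge\rho a=\kappa_*\zeta$.
\end{proof}

\paragraph{A building block.}
Let $\varphi(s):=\frac\mu{L_1}\big(e^{L_1\max\{s,0\}}-1\big)$. For a unit vector $b$ and $t\ge0$, define
\[
F_{b,t}(x):=\frac\mu2\|x\|^2+\int_0^{\inp bx-t}\varphi(s)\,ds,\qquad\text{so that}\quad\nabla F_{b,t}(x)=\mu x+\varphi(\inp bx-t)\,b .
\]
This function is $\mu$-strongly convex and equals $\frac\mu2\|x\|^2$ when $\|x\|\le t$. Whenever $\varphi(\inp bx-t)>0$, we have $\inp bx>0$, so $\varphi(\inp bx-t)\le\|\nabla F_{b,t}(x)\|$ everywhere. Since $0\le\varphi'\le\mu+L_1\varphi$ away from $0$, integration along a segment shows that $F_{b,t}$ is $(2\mu,L_1)$-smooth.

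\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Let $u_1,\dots,u_k\in\R^{k-1}$ be the unit vertices of a regular simplex centered at the origin, so that $\inp{u_j}{u_l}=-1/(k-1)$ for $j\ne l$. Put $x^0:=-Ru_k$ and $M:=2(k-1)\mu R$. For $j<k$, let
\[
N:=\|Mu_j-\mu x^0\|,\qquad b_j:=\frac{Mu_j-\mu x^0}N,\qquad t:=\frac{\mu R^2}N-\frac1{L_1}\ln\Big(1+\frac{L_1N}\mu\Big).
\]
The number $N$ does not depend on $j$, and $0<N\le2k\mu R$. Hence $t\ge\frac R{2k}-\frac1{L_1}\ln(1+2kL_1R)$, which exceeds $\eps/\mu$ for large $R$.

For each $j<k$, give $B$ regular workers the loss $F_{b_j,t}$. All these losses coincide on the ball of radius $t$, which contains $\cX_\eps$ in its interior. Thus $\zeta(\eps)=0$. Since $\inp{b_j}{x^0}=\mu R^2/N$, we have
\[
\nabla F_{b_j,t}(x^0)=\mu x^0+Nb_j=Mu_j,\qquad\|\nabla f(x^0)\|=\frac M{k-1}=2\mu R .
\]
The $B$ Byzantine workers act as if their gradient were $Mu_k$. While the iterate is $x^0$, the momenta consist of $B$ copies of each vertex of a centered regular simplex. A symmetric aggregate is fixed by all symmetries of this simplex, so it is zero.
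\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Take $x^0=0$. Let $F_0$ be an even function with
\[
F_0'(x)=-\mu x\quad(0\le x\le R/2),\qquad F_0'(x)=\mu(x-R)\quad(x\ge R/2).
\]
It is $\mu$-smooth, and its global minimizers are $\pm R$. Let $F_+(x):=F_{-1,R/4}(x-R)$ and $F_-(x):=F_+(-x)$. All three losses are $(2\mu,L_1)$-smooth.

In instance $+$, the regular losses share the global minimizer $R$, and $f=(1-\rho)F_0+\rho F_+$ with $\rho=B/(n-B)\ge\delta$. For almost every $x$ with $|x|>R/2$, both $F_0''(x)$ and $F_+''(x)$ are at least $\mu$. For $|x|<R/2$, we have $F_+''(x)\ge\varphi'(3R/4-x)\ge\mu e^{L_1R/4}$, so
\[
f''(x)\ge-\mu+\delta\mu e^{L_1R/4}\ge\mu .
\]
Hence $f$ is $\mu$-strongly convex with minimizer $R$, which proves item 1. For $\eps\le\mu R/4$, the set $\cX_\eps$ lies in $[3R/4,5R/4]$, where $F_0'=F_+'$. This proves item 2. Finally, $|f'(x)|\ge\mu R$ for all $x\le0$, which proves item 3.
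\end{proof}

\end{document}
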